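# Minimax Estimation of Sparse Partial Correlation without Eigenvalue or Degree Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial correlation matrix with $p$ features and $s$ edges can be estimated from $n$ sub-Gaussian samples with squared Frobenius error of order $s\log(p)/n$, provided that the dimension, the maximum degree $d$ and the eigenvalues are restricted. We give an estimator with a non-asymptotic error bound that needs none of these restrictions. If the matrix has spectral norm at most $L$, the squared error is at most of order
$$\frac{s\log p}{n}\Big(1+\frac{Ld\log p}{n}\Big).$$
We prove a matching lower bound for sparse networks, so the second term cannot be avoided. When only the number of edges is restricted and $p\ge s^\nu$ for some $\nu>2$, consistency requires $n\gg s^{5/4}\log p$, and this many samples suffice.

*Keywords:* Partial correlation, precision matrix, minimax rate, hubs, ill-conditioning.

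## 1 Introduction

A partial correlation network joins two features when they remain correlated after all the others have been regressed out. Its weights form the partial correlation matrix $Q^\star$, a rescaling of the precision matrix $\Omega^\star$. For a network with $s$ edges, Erickson and Rydén (2025) prove that their joint partial regression method satisfies
$$\|\widehat Q-Q^\star\|_{\rm F}^2\lesssim\frac{s\log p}{n},\qquad \|\widehat\Omega-\Omega^\star\|_{\rm F}^2\lesssim\frac{(s+p)\log p}{n}\tag{1}$$
with probability at least $1-6/p$. Besides sub-Gaussianity, they assume that $p/n$ stays below a constant smaller than one, that $d\sqrt{\log(p)/n}\le M$, and that the eigenvalues of $\Omega^\star$ lie in $[1/\kappa,\kappa]$. These conditions exclude wide data, large hubs and nearly collinear features, respectively. We study what can be achieved when all three are removed.

**Related work.** Peng et al. (2009) and Khare et al. (2015) give asymptotic rates for regression-based estimates of partial correlations. Rothman et al. (2008) obtain the rate $s\log(p)/n$ for the inverse correlation matrix under bounded eigenvalues. More recent methods penalize the partial correlations directly (Carter et al., 2024). Their support recovery guarantees use irrepresentability (Bogdan et al., 2025) or weak coupling (Arenaza et al., 2026).

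Eigenvalue conditions are known to be unnecessary for recovering a Gaussian graph whose edges are sufficiently strong. Misra et al. (2020) show this by exhaustive search, and Kelner et al. (2020) give efficient algorithms for attractive and walk-summable models. Our problem allows arbitrarily weak edges, and these turn out to determine the rate.

The closest work is that of Ren et al. (2015). Under bounded eigenvalues and $p\ge d^\nu$ with $\nu>2$, they show that one entry of $\Omega^\star$ has minimax error $n^{-1/2}+d\log(p)/n$. Our lower bound uses their idea of hiding a change in one entry behind many weak edges. We apply it row by row, in the spirit of Cai, Liu and Zhou (2016). Our estimator constrains approximate inverses of the sample covariance, as CLIME does (Cai, Liu and Luo, 2011). Its analysis starts from a version of the expansion behind de-sparsified estimators (Janková and van de Geer, 2017).

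**Contributions.**

- We bound the errors of both matrices for every $n$ and $p$, every network and every non-singular covariance matrix. The rate (1) for $Q^\star$ follows from the eigenvalue condition alone, and also from the degree condition alone. At a fixed confidence level, $\log p$ improves to $\log(ep^2/s)$.

- We prove a matching lower bound. It shows that (1) is unattainable once all three conditions are dropped, and it gives the exact dependence on $s$, $d$ and $\|Q^\star\|$ when $p\ge d^\nu$. To our knowledge this minimax rate is new.

- We deduce the minimax rate when only the number of edges is restricted. It has four regimes.

These results are statistical. The estimator is a combinatorial program, and we do not claim that it can be computed in polynomial time.

**Notation.** Throughout, $p\ge2$. We write $\|A\|$ for the spectral norm and $\|u\|_A=(u^\top Au)^{1/2}$ for $A\succeq0$. A vector is $m$-sparse if it has at most $m$ non-zero entries. The function $h(m)=m\log(ep/m)$, with $h(0)=0$, is increasing and concave on $[0,p]$. Constants $c,C>0$ may change between occurrences.

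## 2 The precision matrix and partial correlation

For $\Omega\succ0$, the partial correlation matrix $Q=Q(\Omega)$ has entries $Q_{jk}=-\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}}$. Let $d_j(\Omega)$ be the number of non-zero off-diagonal entries in column $j$. The network has $s(\Omega)=\frac12\sum_jd_j$ edges and maximum degree $d=\max_jd_j$.

Since $-Q$ is positive definite with unit diagonal,
$$|Q_{jk}|\le1,\qquad \sum_kQ_{jk}^2\le\|Q\|,\qquad 1\le\|Q\|\le1+\min\{d,\sqrt{2s}\}.\tag{2}$$
The middle inequality is the diagonal of $Q^2\preceq\|Q\|(-Q)$. The last follows by bounding $\|Q+I\|$ by its largest absolute row sum and by its Frobenius norm. A bound on $\|Q\|$ does not bound the condition number, since $Q$ may be arbitrarily close to singular.

The middle inequality suggests where a second term in the rate comes from. The residual variance $1/\Omega_{jj}$ of a node of degree $d$ is uncertain by a relative amount $d\log(p)/n$. Changing it rescales a whole row of $Q$, whose squared length can be of order $\|Q\|$. A network can contain about $s/d$ such nodes.

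We shall compare two precision matrices through the following identity. Let $S$ be symmetric, and put $\Delta=\Omega'-\Omega$, $R=S\Omega-I$ and $R'=S\Omega'-I$. Expanding the products gives
$$\Delta=(\Omega'S\Omega'-\Omega')-(\Omega S\Omega-\Omega)-\Delta R'-R^\top\Delta.\tag{3}$$

## 3 Proposed method

Let $X\in\mathbf R^{n\times p}$ be the data matrix and $S=X^\top X/n$. We form a confidence set on which every term of (3) is controlled, and then select a simple member of it.

### 3.1 A confidence set

Fix $\lambda\ge1$ and $\delta\in(0,1)$, and put $\epsilon_m=\lambda\sqrt{h(m)/n}$. The first requirement is that, for every $m\in\{1,\dots,p\}$ with $\epsilon_m\le1$,
$$|u^\top(S\Omega-I)v|\le\epsilon_m\|u\|_S\|v\|_\Omega\quad\text{for all $m$-sparse }u,v.\tag{4}$$
For $v=e_j$, this says that the residual of feature $j$ is nearly uncorrelated with sparse combinations of the other features. Allowing sparse $v$ couples the $p$ regressions. This coupling is what produces a factor $\|Q\|$, rather than $d$, in the error bound.

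For the second requirement, define
$$N_{jk}(\Omega)=\min\Big\{1,\frac{|(\Omega S\Omega-\Omega)_{jk}|}{\sqrt{\Omega_{jj}\Omega_{kk}}}\Big\}$$
and ask that
$$\frac1{p^2}\sum_{j,k}\exp\Big(\frac{nN_{jk}^2}{\lambda^2}\Big)+\frac1p\sum_j\exp\Big(\frac{nN_{jj}^2}{\lambda^2}\Big)\le\frac4\delta.\tag{5}$$
Let $\mathcal C$ be the set of $\Omega\succ0$ that satisfy (4) and (5).

### 3.2 Selecting the estimate

Define
$$\varphi(s)=\frac sn\log\frac{ep^2}{\delta s},\qquad D(\Omega)=\sum_{j=1}^p\min\Big\{1,\frac{h(d_j(\Omega))}n\Big\}^2,$$
with $\varphi(0)=0$. Given a finite set $\mathcal L\subset[1,\infty)$ and $\kappa\in(0,\infty]$, consider the following program in the variables $\Omega$ and $L$:
$$\begin{array}{ll}\text{minimize}&\varphi(s(\Omega))+L\,D(\Omega)\\ \text{subject to}&\Omega\in\mathcal C,\quad L\in\mathcal L,\quad\|Q(\Omega)\|\le L,\quad\max_j\Omega_{jj}\le\kappa.\end{array}\tag{6}$$
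The objective takes finitely many values, so a minimizer exists whenever the program is feasible.

> **Algorithm 3.1.**
> **Input:** Data matrix $X$ and parameters $\lambda,\delta,\mathcal L,\kappa$.
> Let $\widehat\Omega$ be any minimizer of (6), or $I$ if (6) is infeasible.
> **Output:** $\widehat\Omega$ and $\widehat Q=Q(\widehat\Omega)$.

The parameter $\kappa$ is needed only to bound the error of $\widehat\Omega$. To estimate $Q^\star$ one may take $\kappa=\infty$, and the program is then equivariant under rescaling of the features.

## 4 Theoretical results

Our only distributional assumption is sub-Gaussianity relative to the true covariance matrix. Recall that $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb E\exp(Y^2/t^2)\le2\}$.

**Assumption 4.1.** The rows $x_i$ of $X$ are i.i.d. with mean zero and covariance matrix $\Sigma^\star=(\Omega^\star)^{-1}$. For some $K\ge1$, they satisfy $\|\langle u,x_i\rangle\|_{\psi_2}\le K\|u\|_{\Sigma^\star}$ for all $u\in\mathbf R^p$.

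Every centered non-singular Gaussian distribution satisfies this with $K=2$. The assumptions of Erickson and Rydén imply it, with their constant $K$ multiplied by $\sqrt\kappa$.

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ for which the following holds. Suppose that Assumption 4.1 is satisfied, $\lambda\ge C_0K^2$ and $\max_j\Omega^\star_{jj}\le\kappa$. Write $s=s(\Omega^\star)$.*

*(a) Let $\mathcal L=\{L\}$ with $L\ge\|Q^\star\|$, and put $\Phi=\varphi(s)+L\,D(\Omega^\star)$. With probability at least $1-\delta-p^{-2}$, the output of Algorithm 3.1 satisfies*
$$\|\widehat Q-Q^\star\|_{\rm F}^2\le C\Phi,\qquad\|\widehat\Omega-\Omega^\star\|_{\rm F}^2\le C\kappa^2\Big(\Phi+\frac{p\log(4/\delta)}n\Big),\tag{7}$$
*where $C$ depends only on $\lambda$.*

*(b) Let $\mathcal L=\{1,\dots,p\}$. Then the same conclusion holds with $\Phi=\Phi_0+\Phi_0^2$, where $\Phi_0=\varphi(s)+\|Q^\star\|D(\Omega^\star)$.*

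Neither version needs to know $s$ or the degrees. Part (b) also adapts to $\|Q^\star\|$ whenever $\Phi_0$ is bounded.

By concavity, $\sum_jh(d_j)\le p\,h(2s/p)\le2n\varphi(s)$. The quantity in part (a) therefore satisfies
$$\Phi\le\varphi(s)\big(1+2L\min\{1,h(d)/n\}\big).\tag{8}$$
This gives two comparisons with (1).

- *The eigenvalue condition alone.* Here $\|Q^\star\|\le\kappa^2$ and $\Omega_{jj}^\star\le\kappa$. Taking $L=\kappa^2$ gives $\Phi\le3\kappa^2\varphi(s)$ for every dimension and degree, even with hubs that have more than $n$ neighbors.
- *The degree condition alone.* By (2) we may take $L=1+M\sqrt{n/\log p}$. Then $Lh(d)/n\le5M^2$, so $\Phi\le(1+10M^2)\varphi(s)$ for every condition number.

In the first case, $\delta=1/p$ recovers both bounds in (1). For fixed $\delta$, they improve to $s\log(ep^2/s)/n$ and $(p+s\log(ep^2/s))/n$.

We next show that both terms of (8) are needed. Let $\mathcal P(s,d,L)$ be the set of $\Omega\succ0$ with at most $s$ edges, maximum degree at most $d$, and $\|Q(\Omega)\|\le L$. We take integers $s,d$ and a real number $L$ with
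$$1\le d<p,\qquad d\le s\le pd/2,\qquad2\le L\le1+\min\{d,\sqrt{2s}\}.\tag{9}$$
Apart from $L\ge2$, these conditions only exclude redundant parameter values, by (2).

**Theorem 4.2.** *Assume (9) and $n\ge\max\{d,\log p\}\log p$, and let the rows of $X$ be i.i.d. $\mathcal N(0,\Omega^{-1})$.*

*(a) There are absolute constants $c,p_0>0$ such that, for $p\ge p_0$ and every estimator $\widehat Q$, some $\Omega\in\mathcal P(s,d,L)$ satisfies*
$$\mathbb P\Big(\|\widehat Q-Q(\Omega)\|_{\rm F}^2\ge c\,\frac{s\log(ep^2/s)}n\Big)\ge\frac1{10}.$$

*(b) Suppose also that $p\ge d^\nu$ for some $\nu>2$. Then, with $c$ and $p_0$ depending only on $\nu$, the same holds with $s\log(ep^2/s)/n$ replaced by*
$$\frac{s\log p}n\Big(1+\frac{Ld\log p}n\Big).\tag{10}$$

We call $\rho$ the *minimax rate* of a Gaussian class if two things hold. Some estimator has squared error at most $C\rho$ with probability at least $0.95$ throughout the class. Every estimator has squared error at least $c\rho$ with probability at least $0.1$ somewhere in the class.

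Under the conditions of Theorem 4.2(b), the minimax rate of $\mathcal P(s,d,L)$ is thus (10). In particular, if $s\ge d^2$ and the spectrum is unrestricted, so that $L=1+d$, the rate is
$$\frac{s\log p}{n}\Big(1+\frac{d^2\log p}n\Big).$$
In this setting, the degree condition of Erickson and Rydén is necessary as well as sufficient for the rate $s\log(p)/n$.

**Corollary 4.3.** *Let $\nu>2$, $s\ge1$, $p\ge\max\{p_0(\nu),s^\nu\}$ and $n\ge\log^2p$. Put $x=s\log(p)/n$. The minimax rate over all $\Omega\succ0$ with at most $s$ edges is*
$$\begin{cases}x,&x\le s^{-1/2},\\ \sqrt s\,x^2,&s^{-1/2}\le x\le1,\\ \sqrt s\,x,&1\le x\le\sqrt s,\\ s,&x\ge\sqrt s.\end{cases}$$
*In particular, uniformly consistent estimation in the Frobenius norm is possible if and only if $n/(s^{5/4}\log p)\to\infty$.*

## 5 Discussion

The error in estimating a sparse partial correlation matrix has two sources. One is the familiar cost of locating and estimating $s$ edges. The other is the uncertainty that undetectable edges create in the residual variances, which spreads along the rows of $Q^\star$. The spectrum enters only through $\|Q^\star\|$, and only in the second term.

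We leave three questions open. The first is whether (10) can be attained in polynomial time; our upper bounds do not apply to joint partial regression itself. The second is the exact rate when $L$ is unbounded and $d$ is of order $\sqrt p$ or larger. The third is whether one can adapt to $\|Q^\star\|$ without loss when the error is unbounded.

## Supplementary material: Proofs of theoretical results

### A Proof of Theorem 4.1

We show that $\mathcal C$ contains the truth, and that any two sparse members of $\mathcal C$ are close.

**Lemma A.1.** *Under Assumption 4.1, if $\lambda\ge C_0K^2$, then $\mathbb P(\Omega^\star\in\mathcal C)\ge1-\delta-p^{-2}$.*

*Proof.* We use the following bound (Vershynin, 2018, Theorem 4.6.1 and its proof). If $y_1,\dots,y_n\in\mathbf R^q$ are independent, centered and isotropic, with sub-Gaussian norm at most $K$, then with probability at least $1-2e^{-t}$,
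$$\Big\|\frac1n\sum_iy_iy_i^\top-I\Big\|\le CK^2\Big(\sqrt{\frac{q+t}n}+\frac{q+t}n\Big).$$

Fix $m$ with $\epsilon_m\le1$ and two index sets $A,A'$ of size $m$. Let $W$ be the span of $\{e_j:j\in A\}$ and $\{\Omega^\star e_j:j\in A'\}$. Apply the bound in a $\Sigma^\star$-orthonormal basis of $W$, with $q\le2m$ and $t=5h(m)$. Since $m\le h(m)\le n$, for large $C_0$ we obtain
$$|u^\top(S-\Sigma^\star)w|\le\tfrac12\epsilon_m\|u\|_{\Sigma^\star}\|w\|_{\Sigma^\star}\quad\text{for all }u,w\in W.$$
Taking $w=u$ gives $\|u\|_{\Sigma^\star}^2\le2\|u\|_S^2$. Taking $w=\Omega^\star v$, for which $\|w\|_{\Sigma^\star}=\|v\|_{\Omega^\star}$, then gives (4) for $u$ supported on $A$ and $v$ supported on $A'$. There are at most $e^{2h(m)}$ pairs $(A,A')$. Hence (4) fails with probability at most $\sum_m2e^{-3h(m)}\le2p(ep)^{-3}\le p^{-2}$.

Next, the variables $z_{ij}=(\Omega^\star x_i)_j/\sqrt{\Omega^\star_{jj}}$ have $\psi_2$-norm at most $K$, and
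$$N_{jk}(\Omega^\star)=\min\Big\{1,\Big|\frac1n\sum_i(z_{ij}z_{ik}-\mathbb Ez_{ij}z_{ik})\Big|\Big\}.$$
Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) gives $\mathbb P(N_{jk}>t)\le2\exp(-cnt^2/K^4)$ for $0\le t\le1$. For $t>1$ this probability is zero. Integrating the tail gives $\mathbb E\exp(nN_{jk}^2/\lambda^2)\le2$ for large $C_0$. By Markov's inequality, (5) fails with probability at most $\delta$. ∎

**Lemma A.2.** *Let $\Omega,\Omega'\in\mathcal C$ have partial correlation matrices $Q,Q'$. Put*
$$\bar L=\max\{\|Q\|,\|Q'\|\},\qquad E=\varphi(s(\Omega))+\varphi(s(\Omega'))+\bar L\,\big(D(\Omega)+D(\Omega')\big).$$
*Let $a_j=\max\{\Omega_{jj},\Omega'_{jj}\}^{1/2}$ and $\Gamma_{jk}=(\Omega'_{jk}-\Omega_{jk})/(a_ja_k)$. Then, with $C$ depending only on $\lambda$,*
$$\|Q'-Q\|_{\rm F}^2\le CE,\qquad\|\Gamma\|_{\rm F}^2\le C\Big(E+\frac{p\log(4/\delta)}n\Big).$$

*Proof.* Use the notation of (3), and write $\Delta_j=\Delta e_j$. Put $c_{jk}=|Q_{jk}|+|Q'_{jk}|$. By (2),
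$$|\Gamma_{jk}|\le c_{jk}\le2,\qquad|\Gamma_{jj}|\le1,\qquad\sum_kc_{jk}^2\le4\bar L.\tag{11}$$

Let $F$ be the set of ordered pairs $(j,k)$, $j\ne k$, at which $\Omega$ or $\Omega'$ is non-zero. Define
$$I_j=\{j\}\cup\{k:(j,k)\in F\},\qquad m_j=|I_j|,\qquad\eta_j=\min\{1,\epsilon_{m_j}^2\}.$$
Split $V=\{j:m_j\ge2\}$ into the hubs $H=\{j\in V:\epsilon_{m_j}>1\}$ and the remaining nodes $U=V\setminus H$.

For $j\in V$, let $\bar d_j=\max\{d_j(\Omega),d_j(\Omega')\}$. Then $\bar d_j\le m_j\le3\bar d_j$, so $h(m_j)\le3h(\bar d_j)$. It follows that
$$\bar L\sum_{j\in V}\eta_j^2\le9\lambda^4E.\tag{12}$$

*Step 1: first-order terms.* We use Jensen's inequality, as is usual for sorted noise (see, e.g., Bellec et al., 2018). If $F$ is non-empty, (5) shows that the averages over $(j,k)\in F$ of $\exp(nN_{jk}^2/\lambda^2)$ and of $\exp(nN_{jj}^2/\lambda^2)$ are each at most $4p^2/(\delta|F|)$. Hence, for either matrix,
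$$\max\Big\{\sum_{(j,k)\in F}N_{jk}^2,\sum_{(j,k)\in F}N_{jj}^2\Big\}\le\frac{\lambda^2|F|}n\log\frac{4p^2}{\delta|F|}\le4\lambda^2\varphi(\bar s).$$
Here $\bar s=\max\{s(\Omega),s(\Omega')\}$, and we used $2\bar s\le|F|\le4\bar s$. In the same way, $\sum_jN_{jj}^2\le\lambda^2p\log(4/\delta)/n$. Thus $Y_{jk}=2N_{jk}(\Omega)+2N_{jk}(\Omega')$ satisfies
$$\sum_{(j,k)\in F}(Y_{jk}^2+Y_{jj}^2)\le CE,\qquad\sum_jY_{jj}^2\le\frac{Cp\log(4/\delta)}n.\tag{13}$$

*Step 2: second-order terms.* Define
$$w_{jk}=\frac{|\Delta_j^\top Re_k|+|\Delta_j^\top R'e_k|}{a_ja_k}.$$
For all $j$ and $k$,
$$|\Gamma_{jk}|\le Y_{jk}+w_{jk}+w_{kj}.\tag{14}$$
Indeed, if $N_{jk}(\Omega)$ or $N_{jk}(\Omega')$ equals one, this follows from (11). Otherwise it follows from entry $(j,k)$ of (3).

Let $j\in U$. The vector $\Delta_j$ is supported on $I_j$, so (4) gives
$$\|\Delta_j\|_S^2=\Delta_j^\top(R'-R)e_j\le2a_j\sqrt{\eta_j}\,\|\Delta_j\|_S.$$
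Therefore $\|\Delta_j\|_S\le2a_j\sqrt{\eta_j}$. A second application of (4) shows that, for every $v$ supported on $I_j$,
$$|\Delta_j^\top Rv|\le2a_j\eta_j\|v\|_\Omega,\qquad|\Delta_j^\top R'v|\le2a_j\eta_j\|v\|_{\Omega'}.$$

Taking $v=e_j$ gives $w_{jj}\le4\eta_j$. Now take $v_k=z_k/a_k$, where $z$ is a unit vector supported on $I_j$. Then $\|v\|_\Omega^2\le\|Q\|\sum_k\Omega_{kk}v_k^2\le\bar L$, and likewise for $\Omega'$. Maximizing each of the two inequalities over $z$ gives
$$\sum_{k\in I_j}w_{jk}^2\le16\bar L\eta_j^2\qquad(j\in U).\tag{15}$$

*Step 3: the bound on $\Gamma$.* For pairs in $F$ with both ends in $U$, use (14) and (15). For pairs with an end $j\in H$, use (11) and $\eta_j=1$. Together with (12) and (13), this gives
$$\sum_{(j,k)\in F}\Gamma_{jk}^2\le3\sum_{(j,k)\in F}Y_{jk}^2+96\bar L\sum_{j\in U}\eta_j^2+8\bar L\sum_{j\in H}\eta_j^2\le CE.\tag{16}$$
On the diagonal,
$$|\Gamma_{jj}|\le Y_{jj}+8\eta_j\qquad(j\in V),\tag{17}$$
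by (14) for $j\in U$ and by (11) for $j\in H$.

For $j\notin V$ we claim that $|\Gamma_{jj}|\le Y_{jj}$. By (11), we may assume $Y_{jj}<1$. Since $j$ is isolated in both networks, $N_{jj}(\Omega)=|\Omega_{jj}S_{jj}-1|<1/2$, and likewise for $\Omega'$. Thus $a_j^2S_{jj}\ge1/2$ and $|\Delta_{jj}|S_{jj}\le Y_{jj}/2$, which proves the claim. Summing the squared diagonal entries, using (12) and (13), and adding (16) proves the bound on $\Gamma$.

*Step 4: the bound on $Q'-Q$.* Put $\rho_j=\sqrt{\Omega_{jj}}/a_j$ and $\rho'_j=\sqrt{\Omega'_{jj}}/a_j$. The larger of the two equals one, so both $1-\rho_j$ and $1-\rho_j'$ lie in $[0,|\Gamma_{jj}|]$. We have $\Gamma_{jk}=Q_{jk}\rho_j\rho_k-Q'_{jk}\rho'_j\rho'_k$ and $1-\rho_j\rho_k\le(1-\rho_j)+(1-\rho_k)$, and likewise for $\rho'$. Hence
$$|Q'_{jk}-Q_{jk}|\le|\Gamma_{jk}|+c_{jk}\big(|\Gamma_{jj}|+|\Gamma_{kk}|\big).$$
By (11), (17), (12) and (13),
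$$\sum_{(j,k)\in F}c_{jk}^2\Gamma_{jj}^2\le8\sum_{(j,k)\in F}Y_{jj}^2+512\bar L\sum_{j\in V}\eta_j^2\le CE.$$
The set $F$ is symmetric and $Q'-Q$ vanishes outside it, so (16) completes the proof. ∎

*Proof of Theorem 4.1.* Work on the event $\Omega^\star\in\mathcal C$, on which (6) is feasible. Apply Lemma A.2 to $\Omega^\star$ and $\widehat\Omega$. Since $a_j^2\le\kappa$, we have $\|\widehat\Omega-\Omega^\star\|_{\rm F}\le\kappa\|\Gamma\|_{\rm F}$. It therefore suffices to show that $E\le C\Phi$.

In case (a), $\bar L\le L$, and the optimality of $\widehat\Omega$ gives $E\le2\Phi$.

In case (b), the pair $(\Omega^\star,\lceil\|Q^\star\|\rceil)$ is feasible, so $\varphi(s(\widehat\Omega))+\|\widehat Q\|D(\widehat\Omega)\le2\Phi_0$. Both spectral norms are at least one, and $\bar L$ exceeds each of them by at most $\|\widehat Q-Q^\star\|_{\rm F}\le\sqrt{CE}$. Hence $E\le3\Phi_0+3\Phi_0\sqrt{CE}$, which implies $E\le6\Phi_0+9C\Phi_0^2$. ∎

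### B Proof of Theorem 4.2

In each part we draw $\Omega$ at random. It suffices to show that, with probability at least $1/10$ over $\Omega$ and the data, $\Omega$ belongs to the class and the error is large. Below, $\alpha>0$ is a sufficiently small constant and $p$ is sufficiently large. In part (b), both choices depend on $\nu$.

#### B.1 A random network of weak edges

Set
$$k=\lceil d/8\rceil,\qquad r=\lceil s/(8d)\rceil,\qquad b=\lfloor p/(4k)\rfloor,\qquad a^2=\frac{\alpha\log(2b)}n.$$
By (9), $k\le p/4$, $b\ge p/(8k)$ and $r\le p/8\le kb$. Also $s/64\le rk\le s$, where the upper bound follows by treating $r=1$ and $r\ge2$ separately. The assumption on $n$ gives $ka^2\le\alpha$ and $a^2\log p\le\alpha$.

Call the nodes $1,\dots,r$ *active*, and split them into at most $k$ batches of size at most $b$. From the other nodes, reserve a *pool* of $k$ groups with $2b$ nodes each. The pool has at most $p/2$ nodes.

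Independently for every batch and group, draw a uniformly random injection from the batch into the group. Join each active node to its images, and give the $rk$ edges independent uniform signs. This network has maximum degree at most $k$. Let $\sigma_j\in\{0,\pm1\}^p$ be the signed indicator of the $k$ neighbors of active node $j$. For $\theta\in\{0,1\}^r$, put
$$B_\theta=a\sum_{j=1}^r\theta_j(e_j\sigma_j^\top+\sigma_je_j^\top),\qquad B=B_{(1,\dots,1)}.$$
Deleting rows of the rectangular off-diagonal block cannot increase its norm, so $\|B_\theta\|\le\|B\|$.

Bandeira and van Handel (2016, Theorem 1.1 and Corollary 3.2) show that a symmetric $p\times p$ matrix $A$ whose entries have fixed magnitudes and independent uniform signs satisfies
$$\mathbb E\|A\|\le C\Big(\max_i\|Ae_i\|_2+\max_{i,j}|A_{ij}|\sqrt{\log p}\Big).$$
Conditioning on the injections gives $\mathbb E\|B\|\le C\sqrt\alpha$. For small $\alpha$, the event $\mathcal G=\{\|B\|\le1/4\}$ thus has probability at least $0.99$.

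#### B.2 Proof of part (a)

Replace $d$ by $\lceil2s/p\rceil$. This can only shrink the class, and it preserves $d\le s\le pd/2$. Now $k\le3\max\{1,s/p\}$, so $b\ge\max\{1,(p^2/s)^{1/2}/24\}$. Hence $\log(2b)\ge c\log(ep^2/s)$.

Let $\Omega=I+B$ on $\mathcal G$ and $\Omega=I$ otherwise. Then $\Omega$ is in the class and $Q(\Omega)=-\Omega$. Write $m=rk$, and let $\mu_i$ be the eigenvalues of $\Omega-I$. The Kullback–Leibler divergence of the data distribution from $\mathcal N(0,I)^{\otimes n}$ is
$$\frac n2\sum_i\Big(\log(1+\mu_i)-\frac{\mu_i}{1+\mu_i}\Big)\le n\|B\|_{\rm F}^2=2\alpha m\log(2b).$$
The right-hand side also bounds the mutual information $I(B;X)$.

The matrix $B$ is specified by one of $4b$ signed positions for each of the $m$ pairs of an active node and a group. Each value of $B$ has probability at most $(2b)^{-m}$. Two values that differ for $t$ pairs are at squared Frobenius distance at least $4ta^2$. A ball of squared radius $ma^2/20$ therefore contains at most $(20e\cdot4b)^{m/20}\le(2b)^{m/2}$ values, and has probability at most $w=(2b)^{-m/2}$.

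Fano's inequality says that if every ball of a given radius has prior probability at most $w$, then any estimator is within that radius of $B$ with probability at most $(I(B;X)+\log2)/\log(1/w)$. Here this bound is at most
$$4\alpha+\frac{2\log2}{m\log(2b)}\le\frac12,$$
because $m\log(2b)\ge\log(2kb)\ge\log(p/4)$. Apply it to the estimator $-\widehat Q-I$. With probability at least $0.49$, the event $\mathcal G$ holds and
$$\|\widehat Q-Q(\Omega)\|_{\rm F}^2\ge\frac{ma^2}{20}\ge c\,\frac{s\log(ep^2/s)}n.\qquad∎$$

#### B.3 Proof of part (b)

We return to the original value of $d$. Since $s\le pd/2$ and $d\le\sqrt p$, part (a) gives the lower bound $cs\log(p)/n$. It remains to prove the lower bound $cLsd\log^2(p)/n^2$. For $L<9$ this follows from part (a), because $d\log p\le n$. So assume $L\ge9$. Then
$$d\ge8,\qquad k\le d/4,\qquad b\ge\sqrt p/2,\qquad k/b\le p^{2/\nu-1}.$$

*Step 1: the prior.* Put $\ell=\lfloor(L-1)/8\rfloor$, so that $L/18\le\ell\le d/8$ and $\ell^2\le s/32$. Split the active nodes into $\lceil r/\ell\rceil$ sets of size at most $\ell$. Add $\ell$ unused nodes, called *anchors*, to each set, and make each enlarged set a clique. There is room outside the pool, since $2r+\ell\le p/2$.

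Let $J$ be the adjacency matrix of these cliques, and define
$$\Omega=\operatorname{diag}(t_1,\dots,t_p)+J+B_\theta.$$
For active $j$, draw $t_j$ uniformly from $[2,3]$ and $\theta_j$ uniformly from $\{0,1\}$, independently of each other and of everything else. Set $t_j=2$ for anchors and $t_j=1$ for all other nodes.

The maximum degree is at most $k+2\ell\le d/2$. Since $r\le9s/(8d)$, the number of edges is at most $r(k+2\ell)+2\ell^2\le s$. The eigenvalues of $\operatorname{diag}(t)+J$ lie in $[1,2\ell+2]$. Thus, whenever $\|B_\theta\|\le1/2$,
$$\tfrac12I\preceq\Omega\preceq LI.\tag{18}$$
As the diagonal entries are at least one, $\|Q(\Omega)\|\le L$ and $\Omega\in\mathcal P(s,d,L)$ in this case. When $\|B_\theta\|>1/2$, we draw the data from $\mathcal N(0,I)$ instead.

*Step 2: reduction to the diagonal.* If $j$ is active and $i$ is an anchor in its clique, then $Q_{ji}=-(2t_j)^{-1/2}$. Average $\widehat Q_{ji}$ over these $\ell$ anchors and clip the result to $[-1/2,-1/\sqrt6]$. Define $\hat t_j\in[2,3]$ by equating the clipped average to $-(2\hat t_j)^{-1/2}$. The derivative of $t\mapsto-(2t)^{-1/2}$ is at least $6^{-3/2}$ on $[2,3]$, so on $\mathcal G$,
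$$\|\widehat Q-Q(\Omega)\|_{\rm F}^2\ge\frac\ell{216}\sum_{j=1}^r(\hat t_j-t_j)^2.$$

Put $\gamma=ka^2\ge\alpha d\log(p)/(16n)$. We shall prove that
$$\mathbb P(|\hat t_j-t_j|\ge\gamma/2)\ge1/5\quad\text{for every active }j.\tag{19}$$
Given (19), the fraction of active nodes with $|\hat t_j-t_j|\ge\gamma/2$ has mean at least $1/5$. It is therefore at least $1/10$ with probability at least $1/9$. So, with probability at least $1/9-0.01>1/10$, the event $\mathcal G$ holds and
$$\|\widehat Q-Q(\Omega)\|_{\rm F}^2\ge\frac{\ell r\gamma^2}{8640}\ge c\,\frac{Lsd\log^2p}{n^2},$$
as required.

*Step 3: shifting one diagonal entry.* Fix an active $j$ and condition on $(t_i,\theta_i,\sigma_i)$ for all other active $i$. With probability at least $0.99$, the matrix $B_\theta$ with $\theta_j$ set to zero has norm at most $1/4$. Assume that this is so. Since $a\sqrt k\le\sqrt\alpha\le1/4$, the bound (18) then holds for every value of $(t_j,\theta_j,\sigma_j)$.

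Under the conditioning, $\sigma=\sigma_j$ is independent across groups. In each group it has a single uniform sign, at a position that is uniform over at least $b$ possibilities.

Delete coordinate $j$ from all vectors. Let $G$ be $\Omega$ without row and column $j$, and let $f$ be column $j$ of $J$. Both are fixed by the conditioning, and $\|G^{-1}\|\le2$. The off-diagonal part of column $j$ of $\Omega$ is $f+\theta_ja\sigma$. Define
$$g(\sigma)=a^2\sigma^\top G^{-1}\sigma+2af^\top G^{-1}\sigma.$$

Positivity of the Schur complement at $(t_j,\theta_j)=(2,0)$ gives $f^\top G^{-1}f\le2$. Hence $|g(\sigma)|\le2\alpha+4\sqrt\alpha\le0.01$. The pool block of $G$ is the identity, so $\sigma^\top G\sigma=k$, and the Cauchy–Schwarz inequality gives $\sigma^\top G^{-1}\sigma\ge k$. Since $\sigma$ and $-\sigma$ have the same distribution,
$$\mathbb P(g(\sigma)\ge\gamma)\ge1/2.\tag{20}$$

For $t\in[2.01,2.99]$, let $P_t$ be the distribution of the data when $(t_j,\theta_j)=(t,0)$. Let $P_{t,\sigma}$ be the distribution when $(t_j,\theta_j,\sigma_j)=(t+g(\sigma),1,\sigma)$.

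*Step 4: the shift cannot be detected.* We claim that
$$\operatorname{TV}(P_t,\mathbb E_\sigma P_{t,\sigma})\le0.01.\tag{21}$$
By the choice of $g$, the Schur complement of $G$ in $\Omega$ equals $t-f^\top G^{-1}f$ in all these models. Column $j$ of $X$, which we call $y$, therefore has the same distribution in all of them. Its entries have variance at most $2$, so $\|y\|_2^2\le400n$ with probability at least $0.995$. Fix such a $y$, and put $\mu=a^2\|y\|_2^2\le400\alpha\log p$.

Given $y$, the rest of row $i$ is Gaussian with mean $-y_iG^{-1}(f+\theta_ja\sigma)$ and covariance $G^{-1}$. Let $\Lambda_\sigma$ be the conditional likelihood ratio of $P_{t,\sigma}$ to $P_t$, and let $\mathbb E_0$ denote conditional expectation under $P_t$. The formula for Gaussian mean shifts gives
$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=\exp(\mu\,\sigma^\top G^{-1}\sigma').$$

For a fixed vector $z$ with $\|z\|_\infty\le\tau$ and for $u\ge0$, independence across groups yields
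$$\mathbb E_\sigma e^{u\sigma^\top z}\le\exp\Big(\frac1b\sum_i\big(\cosh(uz_i)-1\big)\Big)\le\exp\Big(\frac{\|z\|_2^2\,e^{u\tau}}{\tau^2b}\Big).\tag{22}$$
The last step uses that $(\cosh x-1)/x^2$ increases with $|x|$.

Call $\sigma$ *regular* if $\|G^{-1}\sigma\|_\infty\le6$. Each row of $G^{-1}$ has Euclidean norm at most $2$. Apply (22) to each row with $\tau=2$ and $u=\frac12\log b$. By Markov's inequality and a union bound, $\sigma$ fails to be regular with probability
$$\pi\le2epb^{-3}\le16e/\sqrt p.$$

Let $\bar\Lambda=\mathbb E_\sigma[\Lambda_\sigma\mathbf 1\{\sigma\text{ regular}\}]$, so that $\mathbb E_0\bar\Lambda=1-\pi$. For regular $\sigma'$, apply (22) with $z=G^{-1}\sigma'$, $\tau=6$ and $u=\mu$. Since $\|z\|_2^2\le4k$,
$$\mathbb E_0\bar\Lambda^2\le\exp(ke^{6\mu}/b)\le\exp\big(p^{2/\nu-1+2400\alpha}\big).$$
Choose $\alpha$ with $2400\alpha\le(1-2/\nu)/2$. Then
$$\mathbb E_0|\mathbb E_\sigma\Lambda_\sigma-1|\le\pi+\big(\mathbb E_0\bar\Lambda^2-1+2\pi\big)^{1/2}\le0.01$$
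for $p\ge p_0(\nu)$. The conditional total variation distance is thus at most $0.005$. Adding the probability that $\|y\|_2^2>400n$ proves (21).

*Step 5: proof of (19).* Let $A_t=\{|\hat t_j-t|<\gamma/2\}$. If $A_t$ occurs and $g(\sigma)\ge\gamma$, then $\hat t_j$ misses $t+g(\sigma)$ by at least $\gamma/2$. When $\theta_j=1$, substitute $t_j=t+g(\sigma)$ in the uniform prior, separately for each $\sigma$. The conditional probability that $|\hat t_j-t_j|\ge\gamma/2$ is then at least
$$\frac12\int_{2.01}^{2.99}\Big(P_t(A_t^c)+\mathbb E_\sigma\big[\mathbf 1\{g(\sigma)\ge\gamma\}P_{t,\sigma}(A_t)\big]\Big)\,dt.$$
By (20) and (21), the integrand is at least $1-0.01-0.5$. The conditional probability is therefore at least $0.24$. Since the condition imposed in Step 3 has probability at least $0.99$, (19) follows. ∎

### C Proof of Corollary 4.3

The stated rate has the same order as $\min\{s,\ x+\sqrt s\min(x,x^2)\}$.

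For the upper bound, the constant estimator $-I$ has squared error at most $2s$. Theorem 4.1(a) with $\delta=0.04$, $\kappa=\infty$ and $L=1+\sqrt{2s}$ gives the other term, by (8) and $d\le s$.

For the lower bound, apply Theorem 4.2(b) with $d=\min\{s,\lfloor n/\log p\rfloor\}$ and $L=1+\min\{d,\sqrt{2s}\}$. If $x\le1$, then $d=s$, and (10) is at least $x+\sqrt s\,x^2$. If $x>1$, then $d\ge s/(2x)$, and (10) is at least $xL/2\ge\frac14\min\{s,\sqrt s\,x\}$.

Finally, the rate tends to zero exactly when $s^{1/4}x\to0$. In that case, letting $\delta\to0$ slowly gives a uniformly consistent estimator when $p\to\infty$. Along sequences with bounded $p$, the estimator $Q(S^{-1})$ is uniformly consistent. ∎
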